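# A discrepancy principle for convex regularization whose cost is governed by the metric entropy of the penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bredies and Zhariy proved that inexact Tikhonov minimization, controlled by a discrepancy principle, is a regularization method for general convex penalties. We construct a method with the same convergence properties and bound its total number of evaluations of the forward operator and its adjoint. Suppose that the singular values of the operator are $O(j^{-a})$, $a\ge0$, and that the sublevel sets of the penalty have metric entropy $O(\varepsilon^{-1/s})$, with $s>0$, $s\ne1/2$. Then $O(\delta^{-1/(1+a+s)})$ evaluations suffice at noise level $\delta$ for any fixed tolerance in the penalty value. Convergence costs an additional factor that may grow arbitrarily slowly.

For even penalties and $s>1/2$ we prove the converse. A deterministic method can reach the discrepancy level at this cost, uniformly over the operator class and a sublevel set, only if the entropy bound holds. The threshold $1/2$ is sharp. Only operator evaluations are counted, and auxiliary convex problems and integrals are taken as exactly solvable.

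Keywords: convex regularization, discrepancy principle, stopping rules, metric entropy, information-based complexity.

## 1. Introduction

Let $A$ be a bounded linear operator between real Hilbert spaces. We wish to solve $Ax=y^\dagger$ from data $y^\delta$ with $\|y^\delta-y^\dagger\|\le\delta$, selecting among the solutions by a convex penalty $\phi$. Tikhonov regularization does this by minimizing $\frac12\|Ax-y^\delta\|^2+\alpha\phi(x)$. Its minimizers can only be approximated, and every approximation is paid for by evaluations of $A$ and $A^*$.

Bredies and Zhariy [1] adapt $\alpha$ during the minimization and stop by means of a primal-dual gap. Their main theorem [1, Theorem 4.12] states that the output $x(\delta)$ converges weakly to the set of $\phi$-minimizing solutions and that the penalty values converge. It does not bound the total work. Their stopping rule needs a functional error of order $\delta^2$, which accelerated thresholding guarantees after $O(\delta^{-1})$ steps for a single value of $\alpha$.

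We obtain the same convergence statements together with a cost bound of order
$$
\delta^{-\gamma},\qquad \gamma=\frac1{1+a+s},\tag{1}
$$
up to an arbitrarily slowly growing factor (Theorem 4.2). Here the singular values of $A$ are $O(j^{-a})$. The value $s=0$ is always allowed, and $s>0$, $s\neq1/2$, is allowed when $\{\phi\le1\}$ has entropy $O(\varepsilon^{-1/s})$. The penalty need not be strictly convex or related to any basis, and no source condition is imposed. For even $\phi$ and $s>1/2$, the entropy condition is also necessary for reaching the discrepancy level deterministically at worst-case cost (1) (Theorem 5.3). In this range the optimal exponent is thus determined for every even penalty.

We briefly compare with earlier work. Primal-dual iterations for general convex penalties are stopped after $O(\delta^{-1})$ steps under a source condition [2, 3], and stopping by duality gaps is developed further in [4]. For the quadratic penalty, conjugate gradients are known to profit from singular value decay [5, Chapter 7], and lower bounds go back to Nemirovsky [6].

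The closest results come from optimization over balls of known radius. Karmarkar, O'Carroll and Sidford [7] solve finite-dimensional $\ell_2$–$\ell_1$ games to accuracy $\varepsilon$ with $\varepsilon^{-2/3}$ matrix-vector products, up to logarithms. Ouyang [8] minimizes convex quadratics on the $\ell_1$-ball at the dimension-free rate $O(T^{-3})$, which corresponds to (1) with $a=0$, $s=1/2$. Nearly optimal rates for smooth convex functions on $\ell_p$-balls are given in [9, 10]. We do not claim these exponents for unweighted $\ell_p$-balls as new. We are not aware of an earlier characterization of the cost for arbitrary convex sublevel sets.

Several of our tools are established ones. We test levels of $\phi$ as in level methods [11], and project the equation as in the least error method [12]. The upper bound combines centre-of-gravity cuts with the Wills functional [13], whose estimate by covering numbers and local Gaussian widths follows Mourtada [14]. The lower bound uses a chain construction in the manner of [6] and a dimension-halving argument in the manner of Milman and Pisier [15, 16].

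Section 2 states the assumptions and derives the central one from entropy. Section 3 estimates the discrepancy reached at a fixed level of $\phi$. Section 4 adapts the level and proves the regularization theorem. Section 5 proves the converse, and Section 6 gives examples.

## 2. Basic Assumptions

The setting is that of [1, Assumption 2.1].

**Assumption 2.1.**

1. The functional $\phi:\ell_2\to[0,\infty]$ is convex, lower semi-continuous and coercive, and it vanishes exactly at $0$.
2. $Y$ is a Hilbert space and $A\in\mathcal L(\ell_2,Y)$.
3. We have $y^\dagger=Ax$ for some $x$ with $\phi(x)<\infty$, and $\|y^\delta-y^\dagger\|\le\delta$.

Let $\mathcal S^\dagger\ne\emptyset$ be the set of $\phi$-minimizing solutions, and let $x^\dagger\in\mathcal S^\dagger$. The set $K=\{\phi\le1\}$ is closed, bounded and convex. Convexity and $\phi(0)=0$ give
$$
\{\phi\le\rho\}\subset\max\{1,\rho\}\,K.\tag{2}
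$$
The entropy $H(D,\varepsilon)$ of a set $D$ is the natural logarithm of the least number of closed $\varepsilon$-balls with centres in $D$ that cover $D$. The singular values of $A$ are $\sigma_j(A)=\inf\{\|A-B\|:\operatorname{rank}B<j\}$, so $A$ need not be compact. An *evaluation* is one application of $A$ or $A^*$ to a vector.

Our method enlarges a search space step by step. The following notion describes which vectors it adds.

**Definition 2.2.** An *enrichment rule of length $n$* responds to successively presented vectors $f_1,f_2,\dots$ with subspaces $S_0\subset\dots\subset S_{n-1}$ of $\ell_2$. The space $S_l$ depends only on $f_1,\dots,f_l$ and has dimension at most $n+l$. Only *admissible* sequences are presented, meaning that the $f_j$ are orthonormal and $f_j\perp S_{j-1}$.

The rule has *tolerance* $t>0$ if there is no admissible sequence $f_1,\dots,f_n$ for which some $x\in K$ satisfies $\langle f_j,x\rangle\ge t$ for all $j\le n$.

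**Assumption 2.3.** There are $s\ge0$ and $R>0$ such that, for every $n\geq1$, a rule of length $n$ with tolerance $t_n=Rn^{-s-1/2}$ is given.

These rules depend on $\phi$ alone.

**Proposition 2.4.** *Let $\phi$ satisfy Assumption 2.1. Rules as in Assumption 2.3 exist*

(a) *always for $s=0$;*

(b) *for $s>0$, $s\ne1/2$, if $H(K,\varepsilon)=O(\varepsilon^{-1/s})$ as $\varepsilon\to0$.*

The proof uses three known inequalities. Let $E$ be a Euclidean space of dimension $d$, let $g$ be a standard Gaussian vector in $E$, and let $w(D)=\mathbb E\sup_{x\in D}\langle g,x\rangle$ for compact $D\subset E$.

- *Dudley's inequality* [17]: $w(D)\le C\int_0^\infty\sqrt{H(D,\varepsilon)}\,d\varepsilon$ with an absolute constant $C$.
- *The McMullen–Vitale inequality* [13]: for compact convex $D$ and $\omega>0$,
$$
(2\pi\omega^2)^{-d/2}\int_Ee^{-\operatorname{dist}(u,D)^2/(2\omega^2)}du
=\mathbb E\exp\sup_{x\in D}\Big(\frac{\langle g,x\rangle}{\omega}-\frac{\|x\|^2}{2\omega^2}\Big)\le e^{w(D)/\omega}.\tag{3}
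$$
- *Grünbaum's inequality* for log-concave densities [18]: a closed half-space containing the barycentre has probability at least $1/e$.

*Proof of Proposition 2.4.* For (a), take $S_l=\{0\}$. By Bessel's inequality, every $t>n^{-1/2}\sup_{x\in K}\|x\|$ is a tolerance.

For (b), choose $R_0$ with $H(K,\varepsilon)\le(R_0/\varepsilon)^{1/s}$ for all $\varepsilon>0$. Fix an integer $k\ge1$ and put
$$
r=R_0k^{-s},\qquad \omega=r/\sqrt k .
$$
Let $T\subset K$ be an $r$-net of $K$ with at most $e^k$ points. Let $D=\operatorname{conv}T\subset K$, and let $E\supset T$ be a subspace of finite dimension $d\geq1$. Define on $E$
$$
p_l(u)=(2\pi\omega^2)^{-d/2}\exp\Big(-\frac{\operatorname{dist}(u,D)^2}{2\omega^2}-\sum_{j=1}^l\Big[1-\frac{\langle f_j,u\rangle}{\omega}\Big]_+\Big),\qquad Z_l=\int_Ep_l .
$$
Each $p_l$ is log-concave. Let $c_l$ be the barycentre of $p_l/Z_l$. Our rule is $S_l=\operatorname{span}\{c_0,\dots,c_l\}$.

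*Step 1: $\ln Z_0\le C_1k$, with $C_1$ depending only on $s$.* Every $D'\subset K$ satisfies $H(D',\varepsilon)\le H(K,\varepsilon/2)$.

If $s>1/2$, cover $D$ by the convex sets $D_c=\{x\in D:\|x-c\|\le r\}$, $c\in T$. Then
$$
w(D_c)\le C\int_0^r(2R_0/\varepsilon)^{1/(2s)}d\varepsilon\le C_sr\sqrt k=C_s\omega k .
$$
Since $\operatorname{dist}(u,D)=\min_c\operatorname{dist}(u,D_c)$, summing (3) over $c$ gives $Z_0\le e^ke^{C_sk}$.

If $s<1/2$, then
$$
w(D)=w(T)\le C\Big(2r\sqrt k+\int_{2r}^\infty(2R_0/\varepsilon)^{1/(2s)}d\varepsilon\Big)\le C_s\omega k ,
$$
and (3) applies directly.

*Step 2: decrease of $Z_l$.* Let $f_1,\dots,f_n$ be admissible. Since $f_{l+1}\perp c_l$, the set $\{u\in E:\langle f_{l+1},u\rangle\le0\}$ carries at least the fraction $1/e$ of the mass of $p_l$. On this set $p_{l+1}\le p_l/e$, and elsewhere $p_{l+1}\le p_l$. Hence
$$
Z_{l+1}\le\big(1-e^{-1}(1-e^{-1})\big)Z_l\le e^{-1/4}Z_l,
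$$
and therefore $\ln Z_n\le C_1k-n/4$.

*Step 3: a lower bound for $Z_n$.* Suppose that $x\in K$ satisfies $\langle f_j,x\rangle\ge3\omega$ for all $j\le n$. Choose $c\in T$ with $\|x-c\|\le r$. The function $p_0$ dominates the density of $c+\omega g$. With $\xi_j=\langle f_j,x-c\rangle/\omega-\langle f_j,g\rangle$ we have
$$
\Big[1-\frac{\langle f_j,c+\omega g\rangle}{\omega}\Big]_+\le[\xi_j-2]_+\le\frac{\xi_j^2}{8}.
$$
Bessel's inequality gives $\sum_j\mathbb E\xi_j^2\le r^2/\omega^2+n=k+n$. By Jensen's inequality, $\ln Z_n\ge-(k+n)/8$. Together with Step 2, this forces $n\le C_2k$, where $C_2=8C_1+1$.

The rule therefore has tolerance $3\omega=3R_0k^{-s-1/2}$ whenever $n>C_2k$. For $n>C_2$, take the largest such $k$, which satisfies $k\ge n/(2C_2)$. The finitely many remaining $n$ are covered by (a) after enlarging $R$. $\square$

For the weighted $\ell_p$-penalties of [1], there is an explicit rule that needs no integration.

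**Example 2.5.** Let $\phi(x)\ge\sum_ii^{\beta p}|x_i|^p$ with $1\le p\le2$ and $\beta\ge0$. Put $z_l=f_1+\dots+f_l$. Let $S_l$ be spanned by the unit vectors $e_1,\dots,e_n$ and those $e_i$ for which $|z_l(i)|\ge1$.

Along an admissible sequence, a coordinate of $z_l$ never changes after its modulus has reached $1$. So the $S_l$ are nested and $\|z_l\|_\infty\le2$. Since $\|z_l\|_2^2=l$, we have $\dim S_l\le n+l$. The first $n$ coordinates of $z_n$ vanish. For $x\in K$, Hölder's inequality with the dual exponent $p^*\ge2$ gives
$$
\sum_{j\le n}\langle f_j,x\rangle\le n^{-\beta}\|z_n\|_{p^*}\le2n^{1-1/p-\beta}.
$$
Thus Assumption 2.3 holds with $R=3$ and $s=\beta+1/p-1/2$. Treating large coordinates separately is also the starting point of [8].

## 3. Discrepancy Estimates

Fix $\tau>1$. For a level $\rho>0$ we want either to find $x$ with $\phi(x)\le\rho$ and discrepancy at most $\tau\delta$, or to certify that the level is too low.

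**Definition 3.1** (Level test of length $n$). Take the rule of length $n$ and put $t=\max\{1,\rho\}\,t_n$ and $U_1=S_0$. For $k=1,\dots,2n$ proceed as follows.

1. Let $\Pi_k$ and $P_k$ be the orthogonal projections onto $U_k$ and $W_k=\operatorname{span}\{y^\delta\}+AU_k$. Put
$$
C_k=\{x:\ \phi(x)\le\rho,\ \|P_k(Ax-y^\delta)\|\le\delta\}.
$$
If $C_k=\emptyset$, *reject* $\rho$ and stop.
2. Choose $x_k\in C_k$ such that $v_k=x_k-\Pi_kx_k$ satisfies
$$
\langle v_k,x\rangle\ge\tfrac12\|v_k\|^2\quad\text{for all }x\in C_k.\tag{4}
$$
3. If $\|v_k\|\ge2t$, call the step *long* and present $v_k/\|v_k\|$ to the rule. Otherwise call it *short*. In both cases, let $U_{k+1}$ be the sum of $U_k$, $\operatorname{span}\{v_k\}$ and the current subspace of the rule.
4. Let $\bar x_k$ minimize $\|Ax-y^\delta\|$ over $\operatorname{conv}\{x_1,\dots,x_k\}$. If $\|A\bar x_k-y^\delta\|\le\tau\delta$, *accept* $\rho$, return $\bar x_k$ and stop.

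A non-empty $C_k$ is weakly compact, so it contains a point nearest to $U_k$. That point satisfies (4) even without the factor $1/2$.

Once $A^*$ is known on a basis of $W_k$, the set $C_k$ is explicit. Also $x_k\in U_{k+1}$. Hence it suffices to evaluate $A$ on a growing basis of the spaces $U_k$ and $A^*$ on a growing basis of the spaces $W_k$.

**Proposition 3.2.** *Let Assumptions 2.1 and 2.3 hold. The test is well defined and uses at most $8n$ evaluations. An accepted point satisfies $\phi(\bar x_k)\le\rho$. If $\rho$ is rejected, no $x$ with $\phi(x)\le\rho$ has discrepancy at most $\delta$; in particular $\rho<\phi(x^\dagger)$. One of these two outcomes occurs if*
$$
\frac{2t}{\sqrt n}\Big(\prod_{j=1}^n\sigma_j(A)\Big)^{1/n}\le(\tau-1)\delta.\tag{5}
$$

*Proof.* The spaces $W_k$ increase, so the sets $C_k$ decrease. Each contains all $x$ with $\phi(x)\le\rho$ and $\|Ax-y^\delta\|\le\delta$. This proves the claim about rejection. The claim about acceptance follows from convexity.

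Since $v_k\perp U_k$, the vectors presented to the rule form an admissible sequence. Suppose that step $k$ were the $n$-th long step. The point $x_k$ lies in $C_1,\dots,C_k$, so (4) would give $\langle f_j,x_k\rangle\ge t$ for $j=1,\dots,n$. By (2), this contradicts the tolerance of the rule.

There are thus at most $n-1$ long steps. It follows that $\dim U_k\le4n-1$ and $\dim W_k\le4n$, which proves the bound on the evaluations.

Now assume (5), and suppose that all $2n$ steps pass without a decision. Put $r_k=(I-P_k)Av_k$. Since $A\Pi_kx_k-y^\delta\in W_k$,
$$
Ax_k-y^\delta=P_k(Ax_k-y^\delta)+r_k,\tag{6}
$$
and the first term has norm at most $\delta$. No $r_k$ vanishes, for otherwise the test would have accepted. The $r_k$ are mutually orthogonal, because $r_k\in W_{k+1}\cap W_k^\perp$.

Choose a set $J$ of $n$ short steps and consider the matrix
$$
M=\Big(\frac{\langle Av_j,r_k\rangle}{\|v_j\|\,\|r_k\|}\Big)_{k,j\in J}.
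$$
It is triangular, since $Av_j\in W_k$ for $j<k$. Its diagonal entries are $\|r_k\|/\|v_k\|$. It is the matrix of $A$ with respect to two orthonormal systems, so $\sigma_j(M)\le\sigma_j(A)$. Taking the determinant and using $\|v_k\|<2t$ on $J$ gives
$$
\prod_{k\in J}\|r_k\|\le(2t)^n\prod_{j=1}^n\sigma_j(A).\tag{7}
$$
Let $\bar x$ be the convex combination of the $x_k$, $k\in J$, with weights proportional to $\|r_k\|^{-2}$, as in classical residual smoothing. By (6), orthogonality and the arithmetic-geometric mean inequality,
$$
\|A\bar x-y^\delta\|\le\delta+\Big(\sum_{k\in J}\|r_k\|^{-2}\Big)^{-1/2}\le\delta+\frac1{\sqrt n}\Big(\prod_{k\in J}\|r_k\|\Big)^{1/n}.
$$
By (7) and (5), this is at most $\tau\delta$. The test would then have accepted in step $2n$, a contradiction. $\square$

To *decide* a level $\rho$, run the test with $n=1,2,4,\dots$ until it accepts or rejects. This needs no knowledge of the singular values.

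**Corollary 3.3.** *Suppose in addition that $\sigma_j(A)\le Lj^{-a}$ for all $j$, with $a\ge0$, and let $\gamma=1/(1+a+s)$. Deciding $\rho$ takes at most*
$$
32\max\Big\{1,\Big(\frac{2e^aLR\max\{1,\rho\}}{(\tau-1)\delta}\Big)^{\gamma}\Big\}
$$
*evaluations.*

*Proof.* Let $n_*$ denote the outer maximum. Since $n!\ge(n/e)^n$, the geometric mean in (5) is at most $e^aLn^{-a}$. So (5) holds for $n\ge n_*$. The last length used is at most $2n_*$, and the lengths sum to at most $4n_*$. $\square$

## 4. A Regularizing Discrepancy Principle

The level $\rho$ now takes over the role of the regularization parameter.

**Definition 4.1** (Level adaptation and stopping rule). Fix an integer $m\ge0$.

- Decide the levels $1,2,4,\dots$ until one is accepted, and call it $\rho_+$. Let $\rho_-$ be the last rejected level, or $0$ if there is none.
- Repeat $m$ times: decide $(\rho_-+\rho_+)/2$. This level replaces $\rho_+$ if it is accepted and $\rho_-$ if it is rejected.
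- Let $x(\delta)$ be the point returned for the final level $\rho_+$.

**Theorem 4.2.** *Let Assumption 2.1 hold, and let $\sigma_j(A)\le Lj^{-a}$ for all $j$, with $a\ge0$. Let Assumption 2.3 hold with exponent $s$. This is possible for $s=0$, and for any $s>0$, $s\ne1/2$, such that $H(K,\varepsilon)=O(\varepsilon^{-1/s})$. Put $\gamma=1/(1+a+s)$ and $\varrho=\max\{1,\phi(x^\dagger)\}$. Then the following hold.*

(i) *The procedure terminates, and*
$$
\|Ax(\delta)-y^\delta\|\le\tau\delta,\qquad \phi(x(\delta))\le\phi(x^\dagger)+2^{-m}\varrho .
$$

(ii) *The total number of evaluations is at most*
$$
32\,(m+2+\log_2\varrho)\,\max\Big\{1,\Big(\frac{4e^aLR\varrho}{(\tau-1)\delta}\Big)^{\gamma}\Big\}.
$$

(iii) *If $m=m(\delta)\to\infty$ as $\delta\to0$, however slowly, then $\phi(x(\delta))\to\phi(x^\dagger)$. Every sequence $x(\delta_i)$ with $\delta_i\to0$ has a subsequence converging weakly to an element of $\mathcal S^\dagger$. If $K$ is compact, this convergence is strong.*

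*Proof.* By Proposition 3.2, every rejected level is smaller than $\phi(x^\dagger)$. So the first phase decides at most $2+\log_2\varrho$ levels, all of them at most $2\varrho$. It ends with $\rho_+-\rho_-\le\varrho$.

Each bisection halves this difference and preserves $\rho_-\le\phi(x^\dagger)$. Since $\phi(x(\delta))\le\rho_+$, statement (i) follows. Corollary 3.3, applied to each level, gives (ii).

For (iii), statement (i) yields $\limsup_{\delta\to0}\phi(x(\delta))\le\phi(x^\dagger)$ and $Ax(\delta)\to y^\dagger$. By coercivity, every sequence $x(\delta_i)$ has a weakly convergent subsequence. Its limit $\bar x$ solves $A\bar x=y^\dagger$. Along this subsequence,
$$
\phi(x^\dagger)\le\phi(\bar x)\le\liminf\phi(x(\delta_i))\le\limsup\phi(x(\delta_i))\le\phi(x^\dagger).
$$
Hence $\bar x\in\mathcal S^\dagger$. As the sequence was arbitrary, the penalty values converge. Finally, $x(\delta)\in2\varrho K$ by (2), which gives the last assertion. $\square$

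Statement (iii) contains the conclusion of [1, Theorem 4.12]. Since $a=s=0$ is always possible, it holds under Assumption 2.1 alone.

**Remark 4.3** (Convergence rates). Let $\phi$ be even and satisfy $\phi(x+x')\le Q(\phi(x)+\phi(x'))$, as in [1, Section 5]. For every $m\geq0$, statement (i) gives
$$
\|x(\delta)-x^\dagger\|\le\sup\{\|z\|:\ \|Az\|\le(1+\tau)\delta,\ \phi(z)\le3Q\varrho\}.
$$
Up to constants in its arguments, this is the modulus of continuity in [1, Proposition 5.8]. The order optimal rates in $\delta$ derived there are therefore attained already with $m=0$, at cost $O(\delta^{-\gamma})$.

## 5. Optimality of the Cost

In this section $\phi$ is even, $Y$ is infinite-dimensional, and $a\ge0$ and $\tau>1$ are fixed. A *deterministic method* knows $\phi$, $a$, $\tau$, $\delta$ and $y^\delta$. It accesses $A$ only through adaptively chosen evaluations, and it may return any vector $x$.

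Let $N(\delta)$ be the least number of evaluations with which some such method guarantees $\|Ax-y^\delta\|\le\tau\delta$ for all problems satisfying
$$
\sigma_j(A)\le j^{-a}\ \text{ for all }j,\qquad \|A\hat x-y^\delta\|\le\delta\ \text{ for some }\hat x\in K.\tag{8}
$$
No bound on $\phi(x)$ is demanded. A lower bound for $N(\delta)$ thus applies to every deterministic method that ends with a discrepancy bound, including that of [1] with any inner algorithm of this kind.

Write $P_V$ for the orthogonal projection onto a subspace $V$ and $B_V$ for the unit ball of $V$. Define the non-increasing sequence
$$
h_j=\sup\{r\ge0:\ rB_V\subset P_VK\text{ for some }V\text{ with }\dim V=j\}.
$$

**Proposition 5.1.** *If $N(\delta)\le k-1$, then $h_{2k}\le2\tau\delta k^{1+a}$.*

*Proof.* Let $r>0$ and let $V$ have dimension $2k$, with $rB_V\subset P_VK$. Put $t=r/\sqrt k$ and $\lambda=k^{-a}/2$. Give the method the data $y^\delta=\lambda tq_1$, where $q_1\in Y$ is a unit vector. After adding dummy queries if necessary, regard its output $x$ as a $k$-th query to $A$.

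On receiving the $l$-th query, choose a unit vector $f_l\in V$ orthogonal to $f_1,\dots,f_{l-1}$ and to all queries to $A$ so far. These are at most $2l-1<2k$ conditions. Choose also a unit vector $q_{l+1}\in Y$ orthogonal to $q_1,\dots,q_l$ and to all queries to $A^*$ so far. Answer according to the operator
$$
A_l=\lambda\sum_{j=1}^l\langle f_j-f_{j-1},\cdot\rangle\,q_j,\qquad f_0=0 .
$$
A query to $A$ in round $l$ is orthogonal to all $f_j$ with $j\ge l$. A query to $A^*$ in round $l$ is orthogonal to all $q_j$ with $j>l$. Hence all answers agree with $A=A_k$.

This operator has rank at most $k$ and norm at most $2\lambda=k^{-a}$, so $\sigma_j(A)\le j^{-a}$ for all $j$. There is $\hat x\in K$ with $P_V\hat x=t(f_1+\dots+f_k)$, and it satisfies $A\hat x=y^\delta$. Thus (8) holds. Since $f_k\perp x$,
$$
\langle Ax-y^\delta,q_1+\dots+q_k\rangle=\lambda\langle f_k,x\rangle-\lambda t=-\lambda t .
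$$
Consequently $\tau\delta\ge\lambda t/\sqrt k=rk^{-1-a}/2$. $\square$

To pass from $h_j$ to entropy, we use Pisier's theorem on regular ellipsoids [16, Theorem 7.13 and Corollary 7.15]. In geometric form it reads as follows.

For every $\mu>1/2$ there is a constant $C_\mu$ such that each compact convex set $D=-D$ in a $d$-dimensional space admits a centred, possibly degenerate ellipsoid $\mathcal E$ with these properties for all $1\le k\le d$:

- (P1) $\mathcal E\subset F+C_\mu(d/k)^\mu D$ for some subspace $F$ with $\dim F<k$;
- (P2) $D$ is covered by $2^{k-1}$ translates of $C_\mu(d/k)^\mu\mathcal E$.

If $D$ has empty interior, the theorem is applied in its span. The next lemma is a variant of the comparisons between entropy and volume numbers in [15, 16].

**Lemma 5.2.** *Let $s>1/2$ and $M>0$, and suppose that $h_j\le Mj^{-s}$ for all $j\ge j_0$. Then*
$$
\limsup_{\varepsilon\to0}\varepsilon^{1/s}H(K,\varepsilon)\le C_sM^{1/s}.
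$$

*Proof.* Fix $\mu\in(1/2,s)$, and fix $l_0$ with $2^{l_0}\ge4j_0$. Constants $C$ depend only on $s$ and $\mu$.

*One halving step.* Let $V$ have dimension $d=2^l$ with $l>l_0$, and let $\mathcal E$ be the ellipsoid for $D=P_VK$. Let $V_1$ be spanned by its $d/2$ longest axes, and let $b$ be the smallest of these semi-axes.

Take $F$ from (P1) with $k=d/4$, and put $V_2=V_1\cap F^\perp$. Then $\dim V_2\ge d/4$ and $bB_{V_2}\subset\mathcal E$. Projecting (P1) onto $V_2$ gives $bB_{V_2}\subset C_\mu4^\mu P_{V_2}K$. Hence $b\le Ch_{d/4}\le CM2^{-ls}$.

Let $D_l$ be the projection of $K$ onto $V\cap V_1^\perp$. The projection of $\mathcal E$ onto this space lies in the ball of radius $b$. By (P2), $D_l$ is covered by $2^{k-1}$ balls of radius $b_l(2^l/k)^\mu$ for each $k\le2^l$, where $b_l=CM2^{-ls}$. Therefore $D_l$ is covered by at most $e^{H_l(\varepsilon)}$ balls of radius $\varepsilon$, where
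$$
H_l(\varepsilon)=\begin{cases}2^l(b_l/\varepsilon)^{1/\mu},&\varepsilon> b_l,\\ 2^l\ln(6b_l/\varepsilon),&\varepsilon\le b_l.\end{cases}
$$
In the first case take $k=\lceil2^l(b_l/\varepsilon)^{1/\mu}\rceil$. In the second take $k=2^l$, and cover each ball by at most $(3b_l/\varepsilon)^{2^l}$ smaller ones.

*Iteration.* Start with any $V$ of dimension $2^{l_1}$, $l_1>l_0$, and repeat the step with $V_1$ in place of $V$. This yields
$$
P_VK\subset D_*+\sum_{l_0<l\le l_1}D_l,
$$
where $D_*$ is a projection of $K$ onto a space of dimension $2^{l_0}$.

For an integer $J>l_0$, put $\theta=(s-\mu)/2$ and $\varepsilon_l=b_J2^{-\theta|l-J|}$. Then $\sum_l\varepsilon_l\le Cb_J$. Since $s-\theta>\mu$,
$$
\sum_lH_l(\varepsilon_l)\le C\sum_{l\le J}2^l(1+J-l)+\sum_{l>J}2^l\,2^{-(l-J)(s-\theta)/\mu}\le C2^J .
$$
The set $D_*$ is covered by $e^{O(J)}$ balls of radius $b_J$, uniformly in $V$. So $P_VK$ is covered by $\exp(C2^J+O(J))$ balls of radius $Cb_J$, again uniformly in $V$.

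Every finite subset of $K$ lies in some such $V$, and hence in $P_VK$. The same number therefore bounds the size of any subset of $K$ whose mutual distances exceed $2Cb_J$. A maximal such subset is a net, so $H(K,2Cb_J)\le C2^J+O(J)$. The claim follows by monotonicity in $\varepsilon$. $\square$

**Theorem 5.3.** *Let $\phi$ be even and satisfy Assumption 2.1. Let $a\ge0$, $\tau>1$, $s>1/2$ and $\gamma=1/(1+a+s)$. Then, as $\delta\to0$ and $\varepsilon\to0$,*
$$
N(\delta)=O(\delta^{-\gamma})\quad\Longleftrightarrow\quad H(K,\varepsilon)=O(\varepsilon^{-1/s}).
$$
*Moreover, $N(\delta)=o(\delta^{-\gamma})$ implies $H(K,\varepsilon)=o(\varepsilon^{-1/s})$.*

*Proof.* Assume the entropy bound, and decide the level $\rho=1$ with the rules of Proposition 2.4. Under (8) this level cannot be rejected. Corollary 3.3 gives $N(\delta)=O(\delta^{-\gamma})$.

Conversely, let $c>0$ and $N(\delta)\le c\delta^{-\gamma}$ for all small $\delta$. For large $k$, apply Proposition 5.1 with $\delta=(c/(k-1))^{1/\gamma}$. Since $1/\gamma=1+a+s$ and $h_j$ is non-increasing, we get $h_j\le Cc^{1/\gamma}j^{-s}$ for all large $j$, with $C$ independent of $c$. Lemma 5.2 yields
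$$
\limsup_{\varepsilon\to0}\varepsilon^{1/s}H(K,\varepsilon)\le C'c^{1/(\gamma s)} .
$$
This proves the equivalence. In the case $N(\delta)=o(\delta^{-\gamma})$, the constant $c$ may be taken arbitrarily small. $\square$

**Remark 5.4** (The threshold is sharp). For $\phi=\|\cdot\|_1$, Example 2.5 and Corollary 3.3 give $N(\delta)=O(\delta^{-1/(a+3/2)})$. However, $K$ is not compact, so its entropy is infinite for small $\varepsilon$. The implication from cost to entropy therefore fails for every $0<s\le1/2$.

## 6. Examples

The general results do not depend on coordinates, so $\ell_2$ may be replaced by $L_2(\Omega)$. In each example, $\phi$ is the Minkowski functional of the $L_2$-closure of the indicated set, or a power $q\ge1$ of it. The entropy is of exact order $\varepsilon^{-1/s}$.

| Set $K$ | $s$ | Cost exponent $\gamma$ |
|---|---|---|
| Unit ball of a Besov space $B^\nu_{p,r}([0,1]^d)$, $1\le p,r\le\infty$, $\nu>d/2$ [19] | $\nu/d$ | $\dfrac{1}{1+a+\nu/d}$ |
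| Unit ball of $BV(0,1)$, a space between $B^1_{1,1}$ and $B^1_{1,\infty}$ | $1$ | $\dfrac1{2+a}$ |
| Variation norm ball of shallow ReLU networks on the unit ball of $\mathbb R^d$, $d\ge2$ [20] | $\dfrac12+\dfrac3{2d}$ | $\dfrac{2d}{(3+2a)d+3}$ |

By Theorem 5.3, the worst-case order $\delta^{-\gamma}$ cannot be improved in any of these cases.

For instance, numerical differentiation has $a=1$. With the $BV$-norm as penalty, Theorem 4.2 needs $O((m+1)\delta^{-1/3})$ evaluations, compared with the general guarantee of order $\delta^{-1}$ for accelerated proximal methods. Adding a closed convex constraint that contains $0$ only shrinks $K$, so the upper bounds persist.

## 7. Conclusions

The convergence statements of Bredies and Zhariy can be obtained at a cost determined by two separate quantities: the singular values of the operator and the entropy of the penalty. For even penalties and $s>1/2$, entropy characterizes the deterministic worst-case cost of reaching the discrepancy level.

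Some limits remain. The arithmetic spent on the sets $C_k$ and on barycentres is not counted and may be large. The lower bound concerns the whole class (8), and does not cover randomized methods or methods that know more about $A$. We do not know whether the slowly growing factor $m(\delta)$ in Theorem 4.2 can be removed in general, or which quantity replaces entropy for $s\le1/2$.
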